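# The Minkowski Sum of Lossy Storage Flexibilities Is Convex up to a Few Times the Loss of One Device

Claude

*Autonomous unpublished manuscript*

**Abstract.** A storage that has conversion losses and cannot charge and discharge at once has a nonconvex set of power profiles. A fleet of such devices may therefore be unable to deliver the convex combinations on which vertex-based aggregation rests. The Shapley–Folkman bound on the resulting error grows with the number of time periods. We show that the true error does not. Suppose that the devices have no self-discharge, power rating at most $P$, and round-trip efficiency at least $\eta$. Then every profile in the convex hull of the Minkowski sum can be delivered with a shortfall of at most $4P(1-\eta)/\eta$ in each period. This holds for any number of devices and periods, any capacities, and arbitrary time-varying power and energy limits. For $\eta\ge0.8$, ten spare batteries make the entire convex hull exactly deliverable. We obtain these statements from a theorem for general monotone conversion curves, which also covers self-discharge and is sharp up to an absolute constant. We also give a polynomial disaggregation method whose mean error is logarithmic in the number of periods.

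**Index Terms:** energy storage, flexibility aggregation, Minkowski sum, conversion losses, vertex-based approximation, Shapley–Folkman lemma, necklace splitting

## I. Introduction

An aggregator who offers the flexibility of many storages needs a convex set of power profiles that the fleet can deliver. The deliverable profiles form the Minkowski sum $\mathcal M$ of the individual flexibility sets. Öztürk et al. [1] construct an inner approximation by summing extreme actions of the devices and taking the convex hull of the sums. They disaggregate a profile by applying its convex weights to each device. Both steps use the convexity of the individual sets. This property is lost once charging and discharging efficiencies are modeled and simultaneous charging and discharging is excluded. That case is the first open problem listed in [1].

For lossless devices, time-varying limits are treated in [2], and $\mathcal M$ is described exactly as a generalized polymatroid in [3]. As noted in [3], losses destroy this structure. A single lossy storage is convex in energy coordinates [4], and the convex hull of its operating set is studied in [5]. The devices of a fleet, however, are coupled through power. The closest result on fleets is the realizable composite battery of Elsaadany and Almassalkhi [6]. It assumes common efficiencies, a common power-to-energy ratio, and nearly equal initial states, and it withholds an energy buffer in every device. Liu et al. [7] show that, for a fixed horizon, the normalized sum of independently sampled devices converges to a convex set.

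General estimates of the distance between $\mathcal M$ and its convex hull go back to the Shapley–Folkman lemma [8], see also [9], [10]. For $n$ devices and $d$ periods, this lemma gives an error of order $\min\{n,d\}$ per period. Discrepancy methods [11] lead to order $\sqrt d$, which cannot be improved for arbitrary sets. Bounds of Beck–Fiala type [12] need each device to have a bounded total effect over the horizon, which a cycling battery does not have.

This paper makes three contributions. First, we bound the distance between $\mathcal M$ and its convex hull in every period in terms of the conversion curves alone. No assumption is made on the limits. In particular, a device need not be able to pass from one feasible schedule to another within any given time. Second, we show that the bound has the optimal order. Third, we extend vertex-based aggregation and disaggregation to lossy storages.

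The proof uses necklace splitting [13], [14], a count of cuts per color in the spirit of [15], and repeated halving as in [16], [17]. We add two ingredients. One is a necklace that runs along the energy throughput of a device rather than along time, so that every splitting is feasible. The other is a system of prices, determined together with the splitting, that keeps the errors from accumulating in a few periods.

Section II introduces the model and the necklace. Section III contains the general results, and Section IV specializes them to batteries. Lower bounds are given in Section V and the disaggregation method in Section VI. Section VII concludes.

**Notation:** We write $[d]=\{1,\dots,d\}$ and $r^\pm=\max\{\pm r,0\}$. Sums of sets are Minkowski sums, $\operatorname{Conv}$ is the convex hull, $\mathbf 1$ is the vector of ones, and $\mathbb S^d$ is the unit sphere in $\mathbb R^{d+1}$. Inequalities between vectors and the map $\operatorname{clip}(r)=\min\{1,r^+\}$ are understood componentwise.

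## II. Preliminaries

We describe a device by its energy increments $u\in\mathbb R^d$. They range over a nonempty polytope

$$
\mathcal U=\Big\{u:\ \underline u_t\le u_t\le\overline u_t,\quad \underline E_t\le\sum_{s\le t}u_s\le\overline E_t\quad\forall t\in[d]\Big\}. \tag{1}
$$

The power drawn in period $t$ is $f_t(u_t)$, where $f_t:[\underline u_t,\overline u_t]\to\mathbb R$ is a continuous *conversion curve*. We put $f(u)=(f_t(u_t))_{t\in[d]}$. All data may differ between devices. The individual and aggregate flexibilities are the compact sets

$$
\mathcal X_i=f_i(\mathcal U_i),\qquad \mathcal M=\mathcal X_1+\dots+\mathcal X_n .
$$

**Assumption 1 (Bounded slopes).** There is a $\kappa\ge1$ such that every curve satisfies $b-a\le f_{i,t}(b)-f_{i,t}(a)\le\kappa(b-a)$ for $a\le b$.

**Assumption 2 (Bounded nonlinearity).** There are $\delta,\delta'\ge0$ such that every curve satisfies

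$$
-\delta'\le\lambda f_{i,t}(a)+(1-\lambda)f_{i,t}(b)-f_{i,t}\big(\lambda a+(1-\lambda)b\big)\le\delta
$$

for all $a,b$ in its domain and all $\lambda\in[0,1]$.

The lower slope $1$ is a normalization, since each device may use its own energy unit. Convex curves have $\delta'=0$.

The following construction matches the positive and negative differences of two schedules in first-in, first-out order.

**Definition 1 (Cells and beads).** Let $u,v\in\mathcal U$, $w=u-v$, and $W^\pm_t=\sum_{s\le t}w_s^\pm$. The *cell* of period $t$ is the interval $(W^+_{t-1},W^+_t)$ if $w_t>0$, the interval $(W^-_{t-1},W^-_t)$ if $w_t<0$, and empty otherwise.

The endpoints of the cells divide $(0,\max\{W_d^+,W_d^-\})$ into at most $d$ intervals, called *beads*. A bead $b$ has length $\ell_b$. If it lies in the cell of $t$, then $t$ is its *plus end* when $w_t>0$ and its *minus end* when $w_t<0$.

A bead has at most one end of each kind, and a cell consists of consecutive beads. Given *shares* $\varphi_b\in[0,1]$, define

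$$
u^\varphi_t=\min\{u_t,v_t\}+\sum_{b\text{ with plus end }t}\ell_b\varphi_b+\sum_{b\text{ with minus end }t}\ell_b(1-\varphi_b). \tag{2}
$$

Thus a bead is a parcel of energy that is divided between its ends.

**Lemma 1.** *For every choice of shares, $u^\varphi\in\mathcal U$.*

We call a cell *mixed* if its shares are neither all $0$ nor all $1$. Let $\bar\varphi_t$ be the length-weighted mean share in the cell of $t$, with any value if the cell is empty. The *chord value*

$$
c_t(\varphi)=\bar\varphi_tf_t(u_t)+(1-\bar\varphi_t)f_t(v_t)
$$

is affine in $\varphi$, and $c_t(\varphi)+c_t(\mathbf 1-\varphi)=f_t(u_t)+f_t(v_t)$. Since $u_t^\varphi=\bar\varphi_tu_t+(1-\bar\varphi_t)v_t$, Assumption 2 gives

$$
c_t(\varphi)-f_t(u^\varphi_t)\ \begin{cases}\in[-\delta',\delta]&\text{if the cell is mixed,}\\=0&\text{otherwise.}\end{cases} \tag{3}
$$

## III. Main Results

We begin with three auxiliary statements. Their proofs, and that of Lemma 1, are in Appendices A to D. The first combines the theorems of Borsuk–Ulam and Brouwer. It follows from the usual homotopy proof of the former [18, Sec. 2.2], and a related parametrized theorem is given in [19].

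**Lemma 2.** *Let $O:\mathbb S^d\times[0,1]^d\to\mathbb R^d$ and $G:\mathbb S^d\times[0,1]^d\to[0,1]^d$ be continuous, with $O(-z,\pi)=-O(z,\pi)$ and $G(-z,\pi)=G(z,\pi)$. Then there is a pair $(z,\pi)$ with $O(z,\pi)=0$ and $G(z,\pi)=\pi$.*

**Proposition 1 (Midpoints).** *Let Assumptions 1 and 2 hold, and let $x$ be the midpoint of two elements of $\mathcal M$. Then some $x'\in\mathcal M$ satisfies $x'\ge x-2(1+\kappa)\delta\mathbf 1$.*

This is the central step. If the beads of all devices are placed in a row, then $d$ cuts suffice to make the total chord value equal to $x$. Each cut mixes at most two cells, so the total error is at most $2d\delta$. However, as many as $d$ of the mixed cells may belong to the same period.

We therefore give each period a price that rises when its power is too low. Each period donates a bounded length of beads to the highest-priced periods with which it shares beads. A dimension count then shows that a set of high-priced periods can carry many cuts only if it also receives many donations.

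**Proposition 2 (Two one-sided bounds suffice).** *Let Assumption 1 hold and $p\le q$. If $\mathcal M$ contains a profile $\ge p$ and a profile $\le q$, then it contains a profile $x'$ with $p\le x'\le q$.*

**Theorem 1 (Uniform bound).** *Let Assumptions 1 and 2 hold. For every $x\in\operatorname{Conv}(\mathcal M)$ there is an $x'\in\mathcal M$ with*

$$
x-4(1+\kappa)\delta\,\mathbf 1\ \le\ x'\ \le\ x+4(1+\kappa)\delta'\,\mathbf 1 .
$$

*In particular, for convex curves,*

$$
\mathcal M\subseteq\operatorname{Conv}(\mathcal M)\subseteq\mathcal M+[0,\,4(1+\kappa)\delta]^d .
$$

*Proof.* Put $K=2(1+\kappa)\delta$. Suppose first that $x$ has the form

$$
x^{(k)}=2^{-k}\sum_{i=1}^n\sum_{r=1}^{2^k}f_i(u_{i,r}),\qquad u_{i,r}\in\mathcal U_i. \tag{4}
$$

Pair the $2^k$ schedules of each device, and apply Proposition 1 once to the fleet consisting of $2^{k-1}$ copies of every device. Its constant does not depend on the size of the fleet. After division by $2^{k-1}$, we obtain a profile $x^{(k-1)}$ of the form (4) with

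$$
x^{(k-1)}\ge x^{(k)}-2^{1-k}K\mathbf 1 .
$$

Repeating this step gives $x^{(0)}\in\mathcal M$ with $x^{(0)}\ge x-2K\mathbf 1$. The profiles (4) are dense in $\operatorname{Conv}(\mathcal M)$ and $\mathcal M$ is compact, so such an element exists for every $x\in\operatorname{Conv}(\mathcal M)$.

Now replace $\mathcal U_i$ by $-\mathcal U_i$ and $f_{i,t}$ by $a\mapsto-f_{i,t}(-a)$. This replaces $\mathcal M$ by $-\mathcal M$, preserves $\kappa$, and interchanges $\delta$ and $\delta'$. Hence $\mathcal M$ also contains a profile $\le x+4(1+\kappa)\delta'\mathbf 1$. Proposition 2 completes the proof. ∎

If the error is averaged over the periods, the slopes play no role.

**Theorem 2 (Mean bound).** *Let Assumption 2 hold. For every $x\in\operatorname{Conv}(\mathcal M)$ there is an $x'\in\mathcal M$ with*

$$
\tfrac1d\|x-x'\|_1\le4\max\{\delta,\delta'\}.
$$

*For convex curves, one can require $x'\le x$ in addition.*

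The proof is in Appendix E.

## IV. Application to Energy Storage

We add efficiencies $\eta^{\mathrm c},\eta^{\mathrm d}\in(0,1]$ and time-varying limits to the storage model of [1]:

$$
\begin{aligned}
&S(t)=\alpha S(t-1)+\big(\eta^{\mathrm c}x_t^+-x_t^-/\eta^{\mathrm d}\big)\Delta t,\qquad S(0)=S_0,\\
&\underline x_t\le x_t\le\overline x_t,\qquad \underline S_t\le S(t)\le\overline S_t .
\end{aligned} \tag{5}
$$

Here $\alpha\in(0,1]$ is the self-discharge factor. The use of $x_t^\pm$ excludes simultaneous charging and discharging. The limits can express final energy requirements and periods of unavailability.

A *spare battery* with parameters $(P,\eta)$ is a device (5) with $\alpha=1$, $\eta^{\mathrm c}\eta^{\mathrm d}=\eta$, and power limits $\pm P$, whose energy limits always admit the range $[S_0,S_0+\eta^{\mathrm c}P\Delta t]$.

**Theorem 3 (Lossy storages).** *Consider any number of feasible devices (5) with power limits in $[-P,P]$, round-trip efficiencies $\eta_i=\eta_i^{\mathrm c}\eta_i^{\mathrm d}\ge\eta$, and self-discharge factors $\alpha_i\ge\alpha$. Put*

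$$
\delta=P\,\frac{1-\eta}{1+\eta},\qquad R=4\delta\Big(1+\frac1{\eta\,\alpha^{d-1}}\Big).
$$

1. *It holds that $\operatorname{Conv}(\mathcal M)\subseteq\mathcal M+[0,R]^d$. For $\alpha=1$, we have $R=4P(1-\eta)/\eta$.*
2. *For any $\alpha$, every $x\in\operatorname{Conv}(\mathcal M)$ admits an $x'\in\mathcal M$ with $x'\le x$ and $\frac1d\|x-x'\|_1\le4\delta$.*
3. *For $\alpha=1$, every profile in $\operatorname{Conv}(\mathcal M)$ is delivered exactly by the fleet together with $2\lceil4/\eta\rceil$ identical spare batteries with parameters $(P,\eta)$. For $\eta\ge0.8$, ten suffice.*

*Proof.* For device $i$, set $u_t=\alpha_i^{d-t}(\eta_ix_t^+-x_t^-)$. Then

$$
\sum_{s\le t}u_s=\frac{\eta_i^{\mathrm d}\alpha_i^d}{\Delta t}\big(\alpha_i^{-t}S(t)-S_0\big),
$$

so the constraints take the form (1), cf. [4]. The curve $f_{i,t}(u)=\alpha_i^{t-d}(u^+/\eta_i-u^-)$ is convex, and its slopes lie between $1$ and $1/(\eta\alpha^{d-1})$. On the power range $[-P,P]$, its largest distance from a chord occurs at $u=0$ and equals $P(1-\eta_i)/(1+\eta_i)\le\delta$. Parts 1 and 2 follow from Theorems 1 and 2.

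For part 3, it suffices to show that two spare batteries can draw any profile $r\in[0,(1-\eta)P]^d$. Suppose that before period $t$ one is at $S_0$ and the other at $S_0+s$, where $0\le s\le\eta^{\mathrm c}P\Delta t$. This is true initially. The second battery returns to $S_0$ and supplies the power $\eta^{\mathrm d}s/\Delta t\le\eta P$. The first draws $r_t+\eta^{\mathrm d}s/\Delta t\le P$. The net power is $r_t$, and the hypothesis holds again with the roles reversed. ∎

Theorem 3 extends the approximation of [1] to lossy devices. Take any feasible profiles $y_i^j\in\mathcal X_i$, $j\in\mathcal J$, for instance extreme actions, and put $v^j=\sum_iy_i^j$. Then

$$
\mathcal A=\operatorname{Conv}\{v^j:j\in\mathcal J\}
$$

is an inner approximation for the fleet extended by one controllable load of rating $R$ or, if $\alpha=1$, by the spare batteries. No capacity is withheld in the other devices.

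The theorem concerns the true convex hull. The linear relaxation that simply permits simultaneous charging and discharging can be larger.

## V. Worst-Case Benchmarks

We first compare the bounds with what any rounding method can achieve. The proof of the next result is in Appendix F.

**Theorem 4 (Lower bounds).**

1. *Let $\kappa>1$ and let $n$ be odd. For every $d$, there are $n$ identical devices with time-invariant limits and convex curves, satisfying Assumptions 1 and 2 with $\delta=(\kappa-1)/2$, and an $x\in\operatorname{Conv}(\mathcal M)$ such that*
$$
\|x-x'\|_1\ge(d-1)\delta/\kappa-n\qquad\forall x'\in\mathcal M .
$$
2. *For every integer $\kappa\ge3$, there are a horizon, a fleet with convex curves satisfying Assumptions 1 and 2 with $\delta=7/3$, and an $x\in\operatorname{Conv}(\mathcal M)$ such that*
$$
\|x-x'\|_\infty\ge\kappa\delta/150\qquad\forall x'\in\mathcal M .
$$

Rescaling energy and power together produces any $\delta>0$. Use part 1 with $d\to\infty$ when $\kappa<3$, and part 2 with $\lfloor\kappa\rfloor$ otherwise. It follows that, for convex curves and every $\kappa>1$, the worst-case maximum-norm distance between $\mathcal M$ and $\operatorname{Conv}(\mathcal M)$ lies between $\kappa\delta/200$ and $8\kappa\delta$. As $\kappa\to1$, Theorem 1 is optimal within a factor of $8$, and Theorem 2 within a factor of $4$.

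For comparison, the Shapley–Folkman lemma writes $x$ as a sum in which at most $\min\{n,d\}$ terms lie in $\operatorname{Conv}(\mathcal X_i)\setminus\mathcal X_i$. Averaging the energy schedules of these devices gives the bound $\min\{n,d\}\delta$. Table I evaluates the bounds for the fleet size and the largest rating used in [1].

**Table I.** Guaranteed shortfall in kW for $n=500$, $P=6$ kW, $\eta=0.9$, $\alpha=1$, and quarter-hourly periods.

| Bound | One day | One week |
|---|---|---|
| Shapley–Folkman, every period | 30.4 | 157.9 |
| Theorem 3, every period | 2.7 | 2.7 |
| Theorem 3, mean over periods | 1.3 | 1.3 |

## VI. Disaggregation for Lossy Devices

The preceding existence proofs are topological. At the cost of a logarithmic factor, Theorem 2 can be obtained by linear algebra. We use successive refinement, as Alon and Graur [20] do for necklace splitting.

Let $x=\sum_{j\in\mathcal J}\lambda_jv^j\in\mathcal A$ be given by its convex weights, and let $y_i^j=f_i(u_i^j)$.

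**Algorithm 1 (Disaggregation)**

1. Choose the least $k$ with $2^k\ge n|\mathcal J|$. Divide $[0,1]$ into consecutive intervals of lengths $\lambda_j$, and also into $2^k$ equal slots. For each device and slot, average the $u_i^j$ in proportion to the overlaps of their intervals with the slot.
2. Repeat the following $k$ times.
   - Pair the schedules of each device and form their beads. The beads of one pair make up one *block*. All beads in a block have a common share, initially $1/2$.
   - Keeping the $d$ total chord values fixed, change the shares of the unfrozen blocks within $[0,1]$ until at most $d$ of them are fractional. Freeze the other blocks.
   - If a fractional block has more than one bead, divide every such block into two consecutive parts whose numbers of beads differ by at most one. Return to the previous item.
   - Replace each pair by its schedule (2).
3. Return $x_i=f_i(u_i)$, where $u_i$ is the remaining schedule of device $i$.

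**Theorem 5.** *Let the curves be convex and satisfy Assumption 2. Algorithm 1 returns $x_i\in\mathcal X_i$ with $\sum_ix_i\le x$ and*

$$
\frac1d\Big\|x-\sum_ix_i\Big\|_1\le\big(4\lceil\log_2d\rceil+5\big)\delta .
$$

*The number of arithmetic operations and curve evaluations is polynomial in $n$, $d$, and $|\mathcal J|$.*

The proof is in Appendix G.

## VII. Conclusions

The nonconvexity of an aggregate of storages is bounded in terms of their conversion curves alone, and its worst-case order is $\kappa\delta$. For batteries with a round-trip efficiency of at least 90% and no self-discharge, it is less than half the rating of the largest device. Vertex-based approximations therefore remain valid for such fleets once a fixed reserve is added.

Several questions remain open. We do not know whether the bound of Theorem 1 can be attained in polynomial time, and general necklace splitting is PPA-complete [21]. With self-discharge, our uniform bound depends on the horizon through $\alpha^{d-1}$, and Theorem 4 does not settle the optimal dependence on this particular factor. Minimum operating powers and ramp limits lie outside the model (1).

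## Appendix

### A. Proof of Lemma 1

By (2), $u_t^\varphi$ lies between $u_t$ and $v_t$. Regard $\varphi$ as a step function on the beads. Then

$$
\sum_{s\le t}(u^\varphi_s-v_s)=\int_0^{W_t^+}\varphi-\int_0^{W_t^-}\varphi .
$$

This number lies between $0$ and $W_t^+-W_t^-=\sum_{s\le t}(u_s-v_s)$. Hence every partial sum of $u^\varphi$ lies between the corresponding partial sums of $u$ and $v$. ∎

### B. Proof of Lemma 2

Extend $O$ and $G$ to $\pi\in\mathbb R^d$ by composing with $\operatorname{clip}$. For $z=(z_0,\dots,z_d)$ and $s\in[0,1]$, put

$$
H_s(z,\pi)=\Big((1-s)O(z,\pi)+s(z_1,\dots,z_d),\ \ \pi-(1-s)G(z,\pi)-\tfrac s2\mathbf 1\Big).
$$

The first component is odd in $z$ and the second is even. Hence $H_s$ defines a section of a vector bundle of rank $2d$ over the $2d$-dimensional manifold $\mathbb{RP}^d\times\mathbb R^d$.

All zeros of the homotopy lie in the compact set $\mathbb{RP}^d\times[0,1]^d$. The mod 2 intersection number with the zero section is therefore independent of $s$. The section $H_1$ has exactly one zero, represented by $((\pm1,0,\dots,0),\frac12\mathbf 1)$, and this zero is nondegenerate. Thus $H_0$ has a zero. ∎

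### C. Proof of Proposition 1

Write $x=\frac12\sum_i\big(f_i(u_i)+f_i(v_i)\big)$, form the beads of all pairs $(u_i,v_i)$, and put $K=2(1+\kappa)\delta$.

*Step 1: Donations.* Let $\mathcal B_t$ be the set of beads that have two ends, one of which is $t$. Denote the other end of $b\in\mathcal B_t$ by $s(b,t)$. Let $\psi(r)=\operatorname{clip}(2dr)$. For prices $\pi\in\mathbb R^d$, define

$$
\vartheta_t=\min\Big\{\vartheta\ge\pi_t:\ \sum_{b\in\mathcal B_t}\ell_b\,\psi(\pi_{s(b,t)}-\vartheta)\le4\delta\Big\}.
$$

Period $t$ *donates* the fraction $\psi(\pi_{s(b,t)}-\vartheta_t)$ of bead $b$ to the other end. The map $\pi\mapsto\vartheta_t$ is monotone and commutes with adding a constant to all prices. It is therefore Lipschitz, and so are the donated fractions.

Let $D_t^{\rm out}$ and $D_t^{\rm in}$ be the total lengths that $t$ donates and receives. By construction:

- **(a)** Donations go only to periods of strictly higher price.
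- **(b)** $D_t^{\rm out}\le4\delta$, with equality if $\vartheta_t>\pi_t$.

By (a), at most one end of a bead donates. Let $\rho_b$ be the donated fraction, with $\rho_b=0$ for beads that have one end. Let $\chi_b=1$ if the recipient is the plus end, and $\chi_b=0$ otherwise. For $\theta_b\in[-1,1]$, use the shares

$$
\varphi_b=(1-\rho_b)\frac{1+\theta_b}2+\rho_b\chi_b ,
$$

and put $F(\theta,\pi)=\sum_if_i(u_i^\varphi)$. This map is Lipschitz, and it takes values in $\mathcal M$ by Lemma 1. Moreover:

- **(c)** For fixed $\pi$, $F_t$ depends on $\theta_b$ only if $t$ is an end of $b$ and $\rho_b<1$.

Define

$$
e_t(\theta,\pi)=\tfrac12\big(F_t(\theta,\pi)+F_t(-\theta,\pi)\big)-x_t .
$$

Let $m_t$ be the number of cells of period $t$ that are mixed under the shares $(1+\theta_b)/2$. We claim that

$$
e_t\ge\tfrac12\big(D_t^{\rm in}-\kappa D_t^{\rm out}\big)-\delta m_t . \tag{6}
$$

Without donations, this follows from (3). If donations add energy $r$ to a cell and remove energy $r'$, Assumption 1 shows that its power changes by at least $r-\kappa r'$. Averaged over $\theta$ and $-\theta$, the donation of bead $b$ moves the energy $\ell_b\rho_b/2$. This proves (6).

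*Step 2: Cuts and prices.* Place all beads in a row, device after device, keeping their order within each device. For every period $t$, append a set $\mathcal D_t$ of $d+1$ dummy beads. Represent the $N$ beads of the row by the unit intervals of $[0,N]$.

A point $z\in\mathbb S^d$ divides $[0,N]$ into consecutive pieces of lengths $Nz_0^2,\dots,Nz_d^2$, carrying the signs of $z_0,\dots,z_d$. This gives a sign function with at most $d$ sign changes. Let $\theta_b(z)$ be its mean over bead $b$. The map $z\mapsto\theta(z)$ is continuous and odd.

Fix $\varepsilon>0$. Choose a vector $\gamma$ with entries in $(0,\varepsilon)$, one for each dummy bead and one for each period. Apply Lemma 2 to

$$
O_t=F_t(\theta,\pi)-F_t(-\theta,\pi)+\sum_{b\in\mathcal D_t}\gamma_b\theta_b,\qquad G_t=\operatorname{clip}(\pi_t-e_t-K-\gamma_t).
$$

We obtain a *solution* $(z,\pi)$ with $\pi\in[0,1]^d$ and $O=0$, for which

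$$
\pi_t>0\ \Rightarrow\ e_t\le-K-\gamma_t,\qquad\quad \pi_t<1\ \Rightarrow\ e_t\ge-K-\gamma_t . \tag{7}
$$

*Step 3: General position.* Call a bead *split* if $|\theta_b|<1$, and let $B$ be the set of split beads. Each has a sign change in its interior, so $|B|\le d$.

Let $C\subseteq B$ contain no dummy beads, and let $Q\subseteq[d]$. Call $(C,Q)$ *admissible* if every $b\in C$ either has $\rho_b=1$ or has all its ends in $Q$. We show that for almost every $\gamma$, every solution and every admissible pair satisfy

$$
|B|-|C|\ge d-2|Q| . \tag{8}
$$

Fix the following finite data: the sets $B$, $C$, and $Q$, the signs of the beads outside $B$, the set $J=\{t:0<\pi_t<1\}$, and the prices outside $J$. A solution with these data satisfies

$$
O_t=0\quad(t\notin Q),\qquad e_t+K+\gamma_t=0\quad(t\in J\setminus Q).
$$

These are at least $d+|J|-2|Q|$ equations. By (c), they remain true when $\theta_b$ is replaced by $0$ for all $b\in C$. They then involve only $|B|-|C|+|J|$ unknowns, namely $\theta_b$ for $b\in B\setminus C$ and $\pi_t$ for $t\in J$.

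Each equation can be solved for an entry of $\gamma$ that occurs in no other equation. For $O_t=0$, use a bead of $\mathcal D_t\setminus B$, which exists because $|\mathcal D_t|>d$ and has $\theta_b=\pm1$. For the second kind, use $\gamma_t$. These entries are thus Lipschitz functions of the unknowns and of the remaining entries of $\gamma$.

If (8) fails, there are more equations than unknowns. Then $\gamma$ lies in a Lipschitz image of a set of smaller dimension, which has measure zero. There are finitely many choices of data, so (8) holds for almost every $\gamma$.

Fix such a $\gamma$ and a solution. Taking $C=Q=\emptyset$ gives $|B|=d$. Consequently:

- **(d)** Every sign change lies in the interior of a split bead.
- **(e)** $|C|\le2|Q|$ for every admissible pair.

*Step 4: No price equals one.* Suppose that $\max_t\pi_t=1$. The numbers $0,\pi_1,\dots,\pi_d$ then leave a gap of length at least $1/d$ in $[0,1]$. So there are $a\ge0$ and a nonempty $T\subseteq[d]$ with

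$$
\pi_t\ge a+1/d\quad(t\in T),\qquad \pi_t\le a\quad(t\notin T).
$$

Let $T'=\{t\notin T:\vartheta_t>a+1/(2d)\}$. By (b), each $t\in T'$ donates the length $4\delta$, and all of it goes to $T$. By (a), donations from $T$ stay in $T$. Hence

$$
\sum_{t\in T}\big(D_t^{\rm in}-\kappa D_t^{\rm out}\big)\ge4\delta|T'|-4(\kappa-1)\delta|T| . \tag{9}
$$

A period outside $T\cup T'$ donates in full every bead that it shares with $T$, because the argument of $\psi$ is at least $1/(2d)$.

Let $C_1$ be the set of split beads with at least one end in $T$, and $C_2$ the set of those with two ends in $T$. The pairs $(C_1,T\cup T')$ and $(C_2,T)$ are admissible. By (d), every mixed cell contains a split bead. Therefore (e) yields

$$
\sum_{t\in T}m_t\le|C_1|+|C_2|\le4|T|+2|T'| . \tag{10}
$$

Sum (6) over $T$ and insert (9) and (10). The terms in $|T'|$ cancel, and we obtain

$$
\sum_{t\in T}e_t\ge-2(\kappa-1)\delta|T|-4\delta|T|=-K|T| .
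$$

But all prices in $T$ are positive, so (7) gives $\sum_{t\in T}e_t<-K|T|$. This is a contradiction.

Thus all prices are below one, and (7) gives $e_t\ge-K-\varepsilon$ for every $t$. Together with $O=0$, this implies

$$
F(\theta,\pi)\ge x-\big(K+\tfrac{d+3}2\varepsilon\big)\mathbf 1 .
$$

Letting $\varepsilon\to0$ and using the compactness of $\mathcal M$ proves the proposition. ∎

### D. Proof of Proposition 2

Let $\sum_if_i(u_i)\ge p$ and $\sum_if_i(v_i)\le q$, and form the beads of the pairs $(u_i,v_i)$. For $\pi\in[0,1]^d$, give a bead with plus end $t$ the share $\pi_t$, and give beads without a plus end the share $0$. Let $F(\pi)\in\mathcal M$ be the resulting profile.

If $\pi_t=0$, then (2) gives $u^\varphi_{i,t}\le v_{i,t}$ for all $i$, so $F_t\le q_t$. If $\pi_t=1$, it gives $u^\varphi_{i,t}\ge u_{i,t}$ for all $i$, so $F_t\ge p_t$.

By Brouwer's theorem, the map $\pi\mapsto\operatorname{clip}(\pi+q-F(\pi))$ has a fixed point. There, $F_t>q_t$ would force $\pi_t=0$, which is impossible. If $F_t<q_t$, then $\pi_t=1$ and so $F_t\ge p_t$. If $F_t=q_t$, then $F_t\ge p_t$ as well. ∎

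### E. Proof of Theorem 2

The Hobby–Rice theorem [13] states that, for any $d$ integrable functions on an interval, some function with values $\pm1$ and at most $d$ sign changes is orthogonal to all of them.

Let $x$ be a midpoint, and place the beads in a row as in Appendix C, without dummy beads. For the shares $(1+\theta_b)/2$, the total chord value in period $t$ equals $x_t$ plus a linear form in $\theta$. The Hobby–Rice theorem provides a sign function for which all $d$ forms vanish.

Each sign change is interior to at most two cells, so at most $2d$ cells are mixed. By Lemma 1 and (3), we obtain $x'\in\mathcal M$ with

$$
\|x-x'\|_1\le2d\max\{\delta,\delta'\},
$$

and $x'\le x$ if $\delta'=0$. The halving and compactness argument of Theorem 1 extends this to $\operatorname{Conv}(\mathcal M)$ with twice the constant. ∎

### F. Proof of Theorem 4

*Part 1.* Let each device have $|u_t|\le1$, partial sums in $[-\frac12,\frac12]$, and the curve

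$$
f_t(u)=\kappa u^+-u^-=(1+\delta)u+\delta|u| .
$$

Averaging the profiles of the schedules $\pm(\frac12,-1,1,-1,\dots)$ gives an $x\in\operatorname{Conv}(\mathcal M)$ with $x_t=n\delta$ for $t\ge2$.

For $x'\in\mathcal M$, put $U_t=\sum_iu_{i,t}$ and $N_t=n-\sum_i|u_{i,t}|$. Rounding each $u_{i,t}$ to a nearest element of $\{-1,1\}$ gives an odd sum, so $N_t+|U_t|\ge1$. For $t\ge2$, it follows that

$$
x_t-x'_t=\delta N_t-(1+\delta)U_t\ \ge\ \begin{cases}\delta-\kappa U_t,&U_t\ge0,\\ \delta-U_t,&U_t\le0.\end{cases}
$$

In both cases, $|x_t-x_t'|\ge\delta/\kappa-U_t$. Summing over $t\ge2$ and using $\sum_{t\ge2}U_t\le n$ proves the claim.

*Part 2.* We first choose a sign array. For a sufficiently large multiple $m$ of $8$, there are $\xi_{k,j}\in\{-1,1\}$, $k,j\in[m]$, with the following property.

> **(∗)** If signs $s_{k,j}$, $0\le k\le m$, $j\in[m]$, satisfy $s_{k,j}\ne s_{k-1,j}$ for at most $m/8$ pairs $(k,j)$, then $\sum_{k=1}^m\big|\sum_js_{k,j}\xi_{k,j}\big|>\kappa m/2$.

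To see this, draw $\xi$ uniformly at random. If the inequality fails for a given $s$, then at least $m/2$ of the independent inner sums have modulus at most $\kappa$. Each does so with probability at most $(\kappa+1)/\sqrt m$. There are at most $2^m(8\mathrm em)^{m/8}$ arrays $s$. Hence (∗) fails with probability at most

$$
\big[4(8\mathrm em)^{1/8}(\kappa+1)^{1/2}m^{-1/4}\big]^m,
$$

which is below one for large $m$.

The fleet has $\kappa$ groups of $m$ devices. The horizon has $m+1$ *hub* periods, numbered $0,\dots,m$. Between consecutive hubs lie $\kappa$ *ordinary* periods, one for each group.

Device $j$ of each group has a reference path $h$ that starts at $0$. It equals $(-1)^k$ after hub $k<m$, and $0$ after hub $m$. Between hubs $k-1$ and $k$, it changes only in the period of its group, by $\xi_{k,j}/\kappa$. Let $w$ be the increments of $h$, and impose

$$
|u_t|\le|w_t|,\qquad\Big|\sum_{s\le t}u_s\Big|\le|h_t| .
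$$

Take $f_t(u)=\kappa u$ in ordinary periods and $f_t(u)=2u+|u|$ in hubs. Since $|w_t|\le7/3$, both assumptions hold. Let $x$ be the average of the aggregate profiles of the schedules $\pm w$. It equals $0$ in ordinary periods and $\sum_i|w_{i,t}|$ in hubs.

Suppose that $x'\in\mathcal M$ satisfies $\|x-x'\|_\infty\le\kappa/64$. For each device, let $\nu_k=|w_t|-|u_t|\ge0$ at hub $k$. The total increment in an ordinary period has modulus at most $1/64$, and all increments together sum to zero. Summing $x'-x$ over the hubs therefore gives

$$
\sum_{\text{devices}}\ \sum_k\nu_k\le\frac{2\kappa m}{64}+\frac{\kappa(m+1)}{64}\le\frac{\kappa m}{16}.
$$

So in some group the $\nu_k$ sum to at most $m/16$.

Consider a device $j$ of this group. Let $s_k$ be the sign of $u_tw_t$ at hub $k$, chosen arbitrarily if $u_t=0$. The values of $h$ before and after a hub have opposite signs, or one of them is zero. By the energy limits, $\nu_k$ is thus the sum of the distances between the actual path and $s_kh$ just before and just after hub $k$. If $a_k$ is the increment of the device between hubs $k-1$ and $k$, then

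$$
\big|a_k-s_k\xi_{k,j}/\kappa-(-1)^{k-1}(s_k-s_{k-1})\big|\le\nu_{k-1}+\nu_k .
$$

Since $|a_k|\le1/\kappa$, a change $s_k\ne s_{k-1}$ implies $\nu_{k-1}+\nu_k\ge2-2/\kappa\ge1$. Whether or not the sign changes, we obtain

$$
|\kappa a_k-s_k\xi_{k,j}|\le\kappa(\nu_{k-1}+\nu_k).
$$

The group therefore has at most $m/8$ sign changes. The sum of the $\kappa a_k$ over the group is the power $x'_t$ in its ordinary period. Hence

$$
\sum_{k=1}^m\Big|\sum_js_{k,j}\xi_{k,j}\Big|\le\frac{\kappa m}{64}+\frac{\kappa m}8<\frac{\kappa m}2 ,
$$

which contradicts (∗). Thus $\|x-x'\|_\infty>\kappa/64>\kappa\delta/150$. ∎

### G. Proof of Theorem 5

All schedules stay in $\mathcal U_i$, by convexity and Lemma 1.

In Step 1, fewer than $|\mathcal J|$ slots overlap more than one interval. For convex curves, averaging within such a slot lowers the power of a device by an amount in $[0,\delta]$ in each period. The resulting profile (4) thus satisfies

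$$
0\le x-x^{(k)}\le2^{-k}n|\mathcal J|\,\delta\mathbf 1\le\delta\mathbf 1 .
$$

In Step 2, the total chord values impose $d$ linear equations. As long as more than $d$ blocks are fractional, Gaussian elimination finds a nonzero change of their shares that preserves these equations. Moving in this direction makes another share integral. Since $2^k<2n|\mathcal J|$, the total number of operations is polynomial.

Put $L=\lceil\log_2d\rceil$. Blocks initially have at most $d$ beads, so there are at most $L$ rounds of division. They create at most $dL$ division points, and at most $d$ fractional beads remain at the end.

Every mixed cell contains a fractional bead or has a division point in its interior. Each such bead or point accounts for at most two cells, so at most $2d(L+1)$ cells are mixed. By (3), the passage from $2^r$ to $2^{r-1}$ schedules per device satisfies

$$
x^{(r-1)}\le x^{(r)},\qquad\|x^{(r)}-x^{(r-1)}\|_1\le2^{1-r}\cdot2d(L+1)\delta .
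$$

Summing over $r=1,\dots,k$ and adding the error of Step 1 gives $\|x-x^{(0)}\|_1\le(4L+5)\,d\,\delta$. ∎
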